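# Random Sampling Makes SGD Forget Without Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) for mean estimation is known to forget an early example when all later examples are fresh Gaussian samples. A real training set is finite, and an adversary may know all of it. We remove the Gaussian assumption. For any data distribution with four moments, including the uniform distribution on a known training set, the Rényi divergence between two runs follows the Gaussian forgetting curve up to a factor $1\pm\varepsilon$. No noise is added to the updates. We need a random initialization, whose variance can be arbitrarily small at the cost of a burn-in period, and a learning rate $\eta=\tilde O(1/(\kappa d))$, where $d$ is the dimension and $\kappa$ the kurtosis. This dependence on $d$ is optimal up to logarithms. The result holds for every such learning rate over a long horizon, and forever for all but an exponentially small fraction of them. Removing these exceptions would settle Lehmer's problem for Salem numbers.

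## 1 Introduction

Examples seen early in training tend to become harder to detect as training continues. Jagielski et al. [1] measured this effect and proposed that it comes from the randomness of data sampling. Their main theorem supports the proposal in mean estimation. If two runs of SGD receive the examples $v$ and $-v$, followed by $k$ samples from $\mathcal N(\mu,\Sigma)$, then their Rényi divergence of order $\alpha$ is at most
$$\frac{2\alpha}{k}\,v^\top\Sigma^{-1}v. \tag{1}$$

As they point out, the Gaussian assumption cannot be checked in practice. It also does most of the work in the proof, since it turns each gradient step into a Gaussian mechanism. When SGD samples from a fixed training set, a step has finitely many outcomes, and the low-order digits of the model could record the entire history of training.

In this paper, we show that sampling from a fixed training set still causes forgetting, with the same rate and leading constant as Gaussian data. Our bound is two-sided. It recovers the $1/k$ decay of (1) for $k\ll1/\eta$ and gives the exact exponential decay afterwards. It depends on the data only through the covariance and a fourth-moment bound, both of which can be computed from the training set. We first identify three obstacles to forgetting on finite data, and then prove the theorem under conditions that exclude them.

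## 2 Background and Related Work

### 2.1 Related Work on Forgetting

**Added noise.** Privacy amplification by iteration [2] and its refinements [3, 4, 5] prove forgetting when noise is added at each step. The decay comes from that noise, and disappears if only the initialization is noisy.

**Inherent randomness.** Hyland and Tople [6] study empirically the threat model we use, in which the initialization and the sampling are secret. Merad and Gaïffas [7] prove that SGD converges in total variation if the gradient noise has a component with a density, which excludes finite datasets. Azize and Basu [8] find the asymptotic leakage of an unweighted mean with independent coordinates. Michel et al. [9] analyze sequences of SGD models under Gaussian batch gradients. We know of no earlier result giving the Rényi forgetting rate for discrete data and noiseless updates.

### 2.2 Smoothness of Random Sums

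Our iterates are truncated Bernoulli convolutions with vector digits. Erdős [10] and Kahane [11] showed that Bernoulli convolutions are smooth for typical ratios near one; see [12, 13] for recent developments. We use a finite version of their counting argument, and their splitting of the sum into residue classes. That literature concerns the limiting measure in fixed dimension, whereas we need sharp finite-time bounds in growing dimension.

Central limit theorems for Fisher information, such as [14, 15], assume that some partial sum has finite Fisher information or that the summands satisfy a Poincaré inequality. Discrete data satisfy neither. We borrow a score bound of Bobkov [16], the use of entropy increments to control shifts from Kaimanovich and Vershik [17], and exchangeable pairs from Stein's method.

## 3 Forgetting in Mean Estimation

Let $\mathcal D$ be a distribution on $\mathbb R^d$ with mean $\mu$, covariance $\Sigma\succ0$, and kurtosis
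$$\kappa=\sup_{|u|=1}\ \mathbb E_{x\sim\mathcal D}\big(u\cdot\Sigma^{-1/2}(x-\mu)\big)^4<\infty .$$
Gaussians have $\kappa=3$. The uniform distribution on a training set has $\kappa\le\max_x(x-\mu)^\top\Sigma^{-1}(x-\mu)$. Minibatches are covered by letting $\mathcal D$ be the law of the batch mean.

Write $\lambda=1-2\eta$, so that a gradient step on $|\theta-x|^2$ maps $\theta$ to $\lambda\theta+2\eta x$. Draw $\theta_0\sim\mathcal N(\bar\theta,\sigma^2\Sigma)$ with $0\le\sigma\le1$. One run takes a step on $v$ and the other on $v'$. Each then takes $k$ steps on independent samples from $\mathcal D$, producing $\theta_k^+$ and $\theta_k^-$. The adversary knows $\mathcal D$, $v$, $v'$ and all parameters, and sees the final model exactly.

Let $D_\alpha(k)$ and $\mathrm{TV}(k)$ be the Rényi divergence and the total variation distance between the laws of $\theta_k^+$ and $\theta_k^-$. Both are nonincreasing in $k$, and the best membership inference accuracy is $(1+\mathrm{TV}(k))/2$. Set
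$$\Delta=\Sigma^{-1/2}(v-v'),\qquad s=\frac{\lambda\sigma}{2\eta},\qquad \gamma_k^2=\frac{|\Delta|^2}{s^2+\sum_{j=1}^k\lambda^{-2j}} .$$
For Gaussian data, the computation in [1] gives $D_\alpha(k)=\alpha\gamma_k^2/2$. We call this the *Gaussian forgetting curve*. Bound (1) follows by taking $\sigma=0$ and $v'=-v$, and replacing each $\lambda^{-2j}$ by 1.

## 4 Understanding Forgetting on Arbitrary Data

We start with the obstacles, which are proved in Appendix A.

### 4.1 A Known Initialization Prevents Forgetting

**Proposition 1.** If $\mathcal D$ has finite support and $\sigma=0$, then for all $\Delta$ outside a countable set, $\mathrm{TV}(k)=1$ for every $k$.

From now on we assume $\sigma>0$. The initialization alone causes no forgetting: an adversary who knows the sampled sequence faces the divergence $\alpha\gamma_0^2/2$ at every step.

### 4.2 Large Learning Rates Prevent Forgetting

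**Proposition 2.** If $\mathcal D$ is supported on $N$ points, then there is a $\Delta\ne0$ such that, for every $k$,
$$D_1(k)\ \ge\ \frac{2\log(1/\lambda)-(2/d)\log N}{\lambda^{-2}-1}\;D_1(0).$$

There are four-wise independent distributions on $\{\pm1\}^d$ with $N=O(d^2)$ [18], and these have $\kappa\le3$. So forgetting can fail at bounded kurtosis once $\eta$ exceeds a constant multiple of $(\log d)/d$. For $(\log d)/d\ll\eta\ll1$, a $1-o(1)$ fraction of the initial leakage remains forever.

### 4.3 Special Learning Rates Slow Forgetting

A *Salem number* is an algebraic integer greater than one whose other conjugates lie in the closed unit disc, with at least one on its boundary.

**Proposition 3.** Let $\mathcal D$ be uniform on $\{\pm1\}$ and let $1/\lambda$ be a Salem number. For all $\Delta$ outside a countable set, $\mathrm{TV}(k)=e^{-o(k)}$.

Exponential forgetting at *every* small learning rate would therefore imply that Salem numbers do not accumulate at 1. This case of Lehmer's problem is, to our knowledge, open.

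### 4.4 Sampling Gives the Gaussian Forgetting Curve

**Theorem 1.** There are an absolute constant $C$ and sets $\mathcal R_L\subset(0,1/4]$, indexed by integers $L\ge4$ and independent of the data and the dimension, with
$$\mathrm{Leb}\big((0,t)\setminus\mathcal R_L\big)\le C2^{-L/4}\,t\qquad(0<t\le1/4),$$
for which the following holds. Let $0<\varepsilon<1$ and $0<\eta\le1/4$ satisfy
$$Q:=C\kappa dL\,\varepsilon^{-4}\log^5(1/\eta)\ \le\ 1/\eta .$$
Assume one of the following:

- **(a)** $s^2\ge Q$ and $k\le L/\eta$;
- **(b)** $s^2\ge Q$ and $\eta\in\mathcal R_L$, with $k$ arbitrary;
- **(c)** $\eta\in\mathcal R_L$ and $k\ge\eta^{-1}\big(L+2\log\frac1{\eta\sigma^2}\big)$, with $\sigma\in(0,1]$ arbitrary.

Then, for all $v,v'$ and all $\alpha\ge1$,
$$\mathrm{TV}(k)\le(1+\varepsilon)\frac{\gamma_k}2,\qquad \Big|D_\alpha(k)-\frac{\alpha\gamma_k^2}2\Big|\le\Big(\varepsilon+C\alpha\gamma_ke^{\alpha^2\gamma_0^2}\Big)\frac{\alpha\gamma_k^2}2. \tag{2}$$

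The relative error in (2) is $O(\varepsilon)$ at every step covered by the theorem if $s\ge\alpha|\Delta|/\varepsilon$. However large the initial leakage is, the relative error is $O(\varepsilon)$ once
$$2\eta k\ge\alpha^2\gamma_0^2+\log(\alpha|\Delta|/\varepsilon).$$
A delay linear in $\gamma_0^2$ is unavoidable for $\alpha>1$ (Appendix A). The total variation bound needs no such delay. By post-processing, the upper bounds also hold for any Gaussian initialization with covariance at least $\sigma^2\Sigma$.

To compare with (1), fix any training set with $\Sigma\succ0$, an order $\alpha$, and $v'=-v$. Take $\sigma=\eta^{3/4}$ and let $\eta\to0$. For $\eta^{-1/2}\ll k\ll\eta^{-1}$, case (a) gives
$$D_\alpha(k)=(1+o(1))\,\frac{2\alpha}k\,v^\top\Sigma^{-1}v .$$
For $k\gg\eta^{-1}$ and $\eta\in\mathcal R_L$, case (b) gives
$$D_\alpha(k)=(8+o(1))\,\alpha\eta\,(1-2\eta)^{2k}\,v^\top\Sigma^{-1}v .$$
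Taking $L$ as large as the theorem allows, the excluded fraction of learning rates near $\eta$ is $\exp(-\tilde\Omega(\varepsilon^4/(\kappa d\eta)))$.

The proof, in Appendix B, sets aside a small fraction of the updates. Their weights range over many scales, so their sum is smooth even though each term is discrete. An entropy argument shows that this sum barely changes when shifted by a typical example. We then use it to integrate by parts in each remaining update, as if that update were Gaussian.

## 5 Conclusion

In mean estimation, forgetting needs neither Gaussian data nor a secret training set. Secret sampling amplifies an arbitrarily small amount of initial randomness until leakage follows the Gaussian curve. Two directions remain.

**Other losses and sampling schemes.** Our proof uses linear updates and independent samples. It does not cover general convex losses or random reshuffling.

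**Explicit learning rates.** We bound the measure of the exceptional set, but give no test for whether a particular $\eta$ lies in $\mathcal R_L$. Case (a) needs no such test.

**Limitations.** We have not optimized $C$ or the powers of $\varepsilon$ and $\log(1/\eta)$. For exactly Gaussian data, the computation in [1] is already exact and needs none of our conditions.

## References

1. M. Jagielski et al. Measuring forgetting of memorized training examples. arXiv:2207.00099.
2. V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. arXiv:1808.06651.
3. B. Balle, G. Barthe, M. Gaboardi, J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. arXiv:1905.12264.
4. J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent. arXiv:2205.13710.
5. J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. arXiv:2403.00278.
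6. S. Hyland, S. Tople. An empirical study on the intrinsic privacy of stochastic gradient descent. arXiv:1912.02919.
7. I. Merad, S. Gaïffas. Convergence and concentration properties of constant step-size SGD through Markov chains. arXiv:2306.11497.
8. A. Azize, D. Basu. Some targets are harder to identify than others. arXiv:2402.10065.
9. T. Michel, D. Basu, E. Kaufmann. Sequential membership inference attacks. arXiv:2602.16596.
10. P. Erdős. On the smoothness properties of a family of Bernoulli convolutions. *Amer. J. Math.*, 1940.
11. J.-P. Kahane. Sur la distribution de certaines séries aléatoires. *Mém. Soc. Math. France*, 1971.
12. B. Solomyak. Fourier decay and absolute continuity for typical homogeneous self-similar measures in $\mathbb R^d$ for $d\ge3$. arXiv:2508.14698.
13. S. Kittle, C. Kogler. On $L^p$ density of self-similar measures and Bernoulli convolutions. arXiv:2611.17277.
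14. S. Bobkov, G. Chistyakov, F. Götze. Fisher information and the central limit theorem. arXiv:1204.6650.
15. T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bound. arXiv:1703.07707.
16. S. Bobkov. Moments of the scores. *IEEE Trans. Inf. Theory*, 2019.
17. V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.
18. N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
19. M.-J. Bertin et al. *Pisot and Salem Numbers*. Birkhäuser, 1992.

## Appendix A. Proofs of the Obstacles

In both appendices, $X,X',X_j$ are independent copies of $\Sigma^{-1/2}(x-\mu)$, $G$ is a standard Gaussian vector, $h$ is differential entropy, and $\langle t\rangle$ is the distance from $t$ to $\mathbb Z$. An invertible affine map takes the laws of $\theta_k^-$ and $\theta_k^+$ to those of $S_k$ and $S_k+\Delta$, where
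$$S_k=sG+\sum_{j=1}^k\lambda^{-j}X_j .$$

*Proof of Proposition 1.* When $s=0$, the support of $S_k$ is finite. It meets its translate by $\Delta$ for only finitely many $\Delta$. ∎

*Proof of Proposition 2.* Draw $\Delta\sim\mathcal N(0,s^2(\lambda^{-2}-1)I)$ independently, so that $\mathbb E_\Delta D_1(0)=d(\lambda^{-2}-1)/2$. Then $S_k+\Delta$ has the law of $\lambda^{-1}(S_{k-1}+X)$. Therefore
$$\mathbb E_\Delta D_1(k)\ge I(\Delta;S_k+\Delta)\ge d\log(1/\lambda)+h(S_{k-1})-h(S_k).$$
We also have $h(S_k)-h(S_0)\le k\log N$. Average over $k$, and use monotonicity of $D_1(k)$ and dominated convergence. This gives
$$\mathbb E_\Delta\inf_kD_1(k)\ge d\log(1/\lambda)-\log N .$$
Comparing with $\mathbb E_\Delta D_1(0)$ shows that the claim holds with positive probability over $\Delta$. ∎

*Proof of Proposition 3.* We adapt an observation of Kahane [11]. For a Salem number $1/\lambda$ and any $0<\delta<1/2$, there is a $t>0$ with $\langle t\lambda^{-j}\rangle\le\delta$ for all $j\ge0$ [19, Chapter 5]. Testing against $e^{i\pi tx}$ gives
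$$2\,\mathrm{TV}(k)\ge|e^{i\pi t\Delta}-1|\;e^{-\pi^2t^2s^2/2}\cos^k(\pi\delta).$$
Let $\delta\to0$ along a sequence, and exclude the countably many $\Delta$ for which one of the prefactors vanishes. ∎

**The delay for $\alpha>1$.** Let $\mathcal D$ be uniform on $N$ points, and project onto the direction of $\Delta$. Translate so that the largest atom of the discrete part of $S_k$ is at 0; its mass is at least $N^{-k}$. Let $g$ be the $\mathcal N(0,s^2)$ density. On $x\ge0$, the density of $S_k$ is at most $g(x)$, and that of $S_k+\Delta$ is at least $N^{-k}g(x-|\Delta|)$. Integrating over this half-line gives
$$D_\alpha(k)\ge\frac{\alpha\gamma_0^2}2-\frac{\alpha k\log N+\log2}{\alpha-1}.$$

## Appendix B. Proof of Theorem 1

We show that each of (a), (b) and (c) implies (2). Put $w_j=\lambda^j$, $\tau=s\lambda^k$, and
$$Z=\tau G+\sum_{j=0}^{k-1}w_jX_j,\qquad V=\tau^2+\sum_{j=0}^{k-1}w_j^2,\qquad a=\lambda^k\Delta .$$
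We must compare $Z+a$ with $Z$. Note that $\gamma_k^2=|a|^2/V$ and $\gamma_0=|a|/\tau$.

The *score* of a random vector with density $f$ is $-\nabla f/f$, evaluated at that vector. The vectors whose scores we use contain an independent Gaussian summand, so their densities are positive and smooth with integrable derivatives. Our main task is to bound the score of $Z$ (Lemma 7).

### B.1 Regular Learning Rates

For $\eta\le1/4$, let $M$ be the power of two for which $\beta=\lambda^{-M}\in[2,4)$. Let $\mathcal R_L$ be the set of $\eta$ such that
$$\sum_{i=0}^{p-1}\langle x\beta^i\rangle^2\ge c_0p\quad\text{for all integers }p\ge L\text{ and all }x\in[1,2^{p/2}], \tag{3}$$
where $c_0$ is a small absolute constant.

**Lemma 1.** The sets $\mathcal R_L$ satisfy the measure bound in Theorem 1.

*Proof.* This is the Erdős–Kahane argument. Suppose (3) fails at $(p,x)$. Write $x\beta^i=K_i+e_i$ with $K_i\in\mathbb Z$ and $|e_i|\le1/2$, so that $K_i\ge x\beta^i/2$. Expanding $(K_i+e_i)(K_{i+2}+e_{i+2})=(K_{i+1}+e_{i+1})^2$ gives
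$$|K_{i+2}-K_{i+1}^2/K_i|\le52\max(|e_i|,|e_{i+1}|,|e_{i+2}|).$$
Given $K_i$ and $K_{i+1}$, there are thus at most 53 choices for $K_{i+2}$. There is only one if all three errors are below $1/104$, and this fails for at most $3\cdot104^2c_0p$ values of $i$. For small $c_0$, each pair $(K_0,K_1)$ therefore starts at most $2^{p/4}$ sequences.

Each $K_0\le2^{p/2}+1$ allows $O(K_0)$ values of $K_1$. Each sequence confines $\beta$ to within $O(2^{-p}/K_0)$ of $K_{p-1}/K_{p-2}$. The values of $\beta$ failing at $p$ thus have measure $O(2^{-p/4})$, and summing over $p\ge L$ gives $O(2^{-L/4})$.

Finally, $d\eta/d\beta\le1/M$, and the sum of $1/M$ over the powers of two that arise for $\eta<t$ is $O(t)$. ∎

### B.2 Smooth Blocks

It suffices to prove (2) for $\varepsilon\le1/20$, with $O(\varepsilon)$ in place of $\varepsilon$. Let $A$ be a sufficiently large absolute constant. Below, $c$ and $C$ are positive absolute constants that do not depend on $A$ and may change between lines. Set
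$$P=\lceil18\log_2(1/\eta)\rceil,\quad n=7(P+1)^2,\quad \ell=\lceil A\kappa dLP^3\varepsilon^{-3}\rceil,\quad m=\lfloor k/M\rfloor .$$
Decreasing $Q$ weakens the hypotheses, so we may take $Q=64n\ell/\varepsilon$. Since $\eta\le1/Q$ is small, $1/(4\eta)\le M\le0.7/\eta$. There are two regimes.

- **Early:** $k\le L/\eta$. Then $m\le4L$ and $s^2\ge Q$.
- **Late:** $k>L/\eta$. Then $m>L$, $\eta\in\mathcal R_L$, and $s^22^{m/2}\ge cQ$. In case (c), the last bound follows from $s\ge\sigma$ and $2^{m/2}\ge\beta^{m/4}\ge ce^{\eta k/2}\ge c/(\eta\sigma^2)$.

If $m=0$, then $V\ge\tau^2\ge Q/16$. Otherwise $V\ge M/16\ge Q/64$. Using also $\sigma\le1$, we have
$$n\ell/\varepsilon\le V\le\eta^{-2}. \tag{4}$$

Let $\tau_1^2=\min(\ell,\varepsilon\tau^2/(2n))$. We split off $2n$ independent summands of $Z$, called *blocks*. Each block receives an $\mathcal N(0,\tau_1^2I)$ share of $\tau G$.

If $\tau_1^2=\ell$, the block receives nothing else, and we call it Gaussian. Otherwise $m\ge1$. We then assign each block its own $\ell$ residues $r\in\{0,\dots,M-1\}$, which is possible because $2n\ell\le M$. For each of its residues, the block receives the terms with $j=r+iM$, $0\le i<m$. Their weights are $\lambda^r\beta^{-i}$, where $\lambda^r\in(1/4,1]$.

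Each block has covariance at most $3\ell I$. By (4), the blocks use at most $6\varepsilon V$ of the variance $V$.

**Lemma 2.** The density $f$ of a block satisfies $|\hat f(\xi)|\le(1+c\ell|\xi|^2/d)^{-10d}$.

*Proof.* This is clear for Gaussian blocks. For the others, let $\Psi(t)=\sum_{i<m}\langle t\beta^{-i}\rangle^2$. Put $t_*=\beta^{m-1}/2$ in the early regime and $t_*=\beta^{m-1}2^{m/2}$ in the late regime. We claim that
$$\Psi(t)\ge\frac cL\log(1+Lt^2)\qquad(|t|\le t_*). \tag{5}$$
For $|t|\le\beta^{m-1}/2$, the first index with $|t|\beta^{-i}\le1/2$ gives $\Psi(t)\ge\min(t^2,1/64)$. This proves (5) in the early regime, and for $|t|\le\beta^{L-1}$ in the late regime. For the remaining $t$, apply (3) with $p=\min(m,\lfloor\log_\beta|t|\rfloor+1)$ and $x=|t|\beta^{1-p}$. It gives $\Psi(t)\ge c_0p\ge c\log(1+Lt^2)$.

Let $Y=X-X'$. Since $|\mathbb Ee^{i\xi\cdot X}|^2=\mathbb E\cos(\xi\cdot Y)\le1-8\,\mathbb E\langle\xi\cdot Y/2\pi\rangle^2$, we have
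$$-\log|\hat f(\xi)|\ge\tfrac12\tau_1^2|\xi|^2+4\sum_r\mathbb E\,\Psi(\lambda^r\xi\cdot Y/2\pi). \tag{6}$$
We show that the right side is at least $\nu\log(1+\kappa L|\xi|^2)$, where $\nu=c\ell/(\kappa L)$.

Suppose first that $0<\kappa|\xi|^2\le t_*^2$. The variable $U=(\xi\cdot Y)^2/|\xi|^2$ has $\mathbb EU=2$ and $\mathbb EU^2\le8\kappa$, so $\mathbb E[U;\,U\le8\kappa]\ge1$. On the event $U\le8\kappa$, inequality (5) and concavity of the logarithm give
$$\Psi(\lambda^r\xi\cdot Y/2\pi)\ge\frac{cU}{\kappa L}\log(1+\kappa L|\xi|^2).$$
Take expectations and sum over the $\ell$ residues.

For $\kappa|\xi|^2>t_*^2$, we use the Gaussian term in (6). As $x/\log(1+Lx)$ is increasing, it suffices that
$$\tau_1^2t_*^2\ge c(\ell/L)\log(1+Lt_*^2).$$
Recall that $\lambda^k\ge\beta^{-m-1}$. In the early regime, $\tau_1^2t_*^2\ge c\varepsilon s^2/n\ge c\ell$, and the logarithm is at most $CL$. In the late regime, $\tau_1^2t_*^2\ge c\varepsilon s^22^m/n\ge c\ell2^{m/2}$, and the logarithm is at most $Cm$.

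Finally, $\nu\ge10d$ for large $A$, and $(1+x/\nu)^\nu$ is increasing in $\nu$. ∎

**Lemma 3.** The density $f$ of a block satisfies $\sup f\le(C/\ell)^{d/2}$, and $\|\partial_uf\|_1\le1$ for every unit vector $u$.

*Proof.* Let $g$ be the density of the block divided by $\sqrt\ell$. Then $\int|x|^2g\le3d$ and $|\hat g(\xi)|\le(1+c|\xi|^2/d)^{-10d}$. The first claim follows from Fourier inversion and
$$\int(1+c|\xi|^2/d)^{-d}\,d\xi=(\pi d/c)^{d/2}\,\Gamma(d/2)/\Gamma(d)\le C^d .$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For $t\ge1$, define $g_t$ by $\hat g_t(\xi)=\chi(u\cdot\xi/(t\sqrt d))\,\hat g(\xi)$. This is a convolution along $u$ with a rescaled one-dimensional Schwartz function. Hence $\|g_t\|_1\le C$ and $\int|x|^2|g_t|\le Cd$.

By Plancherel's theorem, $\|g-g_t\|_2^2\le C^d(1+ct^2)^{-19d}$. The ball of radius $t\sqrt d$ has volume at most $(Ct)^d$. Use Cauchy–Schwarz inside this ball and second moments outside it. For $t$ above an absolute constant $t_0$, we get
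$$\|g-g_t\|_1\le(Ct^{-18})^d+Ct^{-2}\le Ct^{-2}.$$
The spectrum of $g_{2t}-g_t$ lies in the slab $|u\cdot\xi|\le4t\sqrt d$. Bernstein's inequality in the direction $u$ therefore gives $\|\partial_u(g_{2t}-g_t)\|_1\le C\sqrt d/t$, and likewise $\|\partial_ug_{t_0}\|_1\le C\sqrt d$. Summing over $t=2^it_0$ and rescaling yields $\|\partial_uf\|_1\le C\sqrt{d/\ell}\le1$. ∎

### B.3 Smoothness Along Typical Examples

An example has length about $\sqrt d$, so Lemma 3 alone does not hide a shift by one example. We now obtain a better bound in the directions of the data. Pair the blocks into $n$ *cells*, each the sum of two blocks. For a density $f$, write
$$\omega_f(y)=\|f(\cdot-y)-f\|_1,\qquad \Omega_f(y)=\sup_{0\le t\le1}\omega_f(ty).$$
The function $\omega_f$ is subadditive, and convolving $f$ with a probability measure cannot increase it.

**Lemma 4.** The density $f$ of a cell satisfies $\mathbb E\,\Omega_f(Y)^2\le CPd/\ell$, where $Y=X-X'$.

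*Proof.* For Gaussian blocks, $\Omega_f(y)\le|y|/\sqrt\ell$, and the claim follows. Otherwise write the cell as $B+B'$. Sum over the indices $j$ used by $B$. Independence, the Gaussian maximum entropy bound and Lemma 3 give
$$\sum_jI(X_j;B+B')\le h(B+B')-h(B')\le Cd .$$
Let $f_j$ be the density of $B+B'-w_jX_j$. Pinsker's inequality gives
$$\mathbb E\|f_j(\cdot-w_jX)-f\|_1^2\le2I(X_j;B+B').$$
By the triangle inequality, $\mathbb E\,\omega_f(w_jY)^2\le\mathbb E\,\omega_{f_j}(w_jY)^2\le8I(X_j;B+B')$. Thus some residue $r$ of $B$ satisfies
$$\sum_{i<m}\mathbb E\,\omega_f(\lambda^r\beta^{-i}Y)^2\le Cd/\ell. \tag{7}$$

Let $p=\min(m,P)$. Every $t\in[0,1]$ has a greedy expansion in the numbers $\lambda^r\beta^{-i}$, $i<p$, with digits at most 3 and remainder at most $4\beta^{-p}$. With $b=\sup_{|u|=1}\|\partial_uf\|_1\le\min(1,1/\tau_1)$, subadditivity gives
$$\Omega_f(y)\le3\sum_{i<p}\omega_f(\lambda^r\beta^{-i}y)+4\beta^{-p}b\,|y| .$$
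In every case, $\beta^{-p}b\le C/\sqrt\ell$:

- If $p=P$, then $\beta^{-p}\le\eta\le1/\ell$.
- If $p=m$ and (c) holds, then $\beta^{-m}\le4\lambda^k\le4\eta$.
- If $p=m$ and $s^2\ge Q$, then $\beta^{-m}/\tau_1\le4\sqrt{2n/\varepsilon}/s\le1/\sqrt\ell$.

Now apply Cauchy–Schwarz, (7), and $\mathbb E|Y|^2=2d$. ∎

The next lemma is a directional form of Bobkov's bound [16].

**Lemma 5.** Let $q\ge2$ be an integer, and let $f_0,\dots,f_q$ be smooth densities with $\|\partial_yf_i\|_1\le b$. The score $\rho$ of their convolution satisfies $\|y\cdot\rho\|_q\le eb$.

*Proof.* Decompose $f_i$ into its superlevel intervals on lines parallel to $y$. This writes a sample from $f_i$ as $A_i+l_iU_iy$, where $U_i$ is uniform on $[0,1]$ and independent of $(A_i,l_i)$. The coarea formula gives $\mathbb E[2/l_i]=\|\partial_yf_i\|_1$.

Condition on all pairs $(A_i,l_i)$, and let $g$ be the density of $\sum_il_iU_i$. It is symmetric about the midpoint of $[0,\sum_il_i]$ and equals $x^q/(q!\prod_il_i)$ near zero. By Brunn's theorem on sections of a convex body, $g^{1/q}$ is concave on this interval, so its slope is largest at the endpoints. Hence
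$$\int\frac{|g'|^q}{g^{q-1}}=q^q\int|(g^{1/q})'|^q\le\frac{q^q}{q!}\cdot\frac{\sum_il_i}{\prod_il_i}.$$
The right side has expectation at most $e^q(q+1)(b/2)^q\le(eb)^q$. By integration by parts, $y\cdot\rho$ is the conditional expectation of $-(g'/g)(\sum_il_iU_i)$ given the total sum. Jensen's inequality completes the proof. ∎

Group the cells into independent sums $W_1,\dots,W_{P+1}$ of $7(P+1)$ cells each. Let $\rho_i$ be the score of $W_i$.

**Lemma 6.** There is a set $\mathcal K$ with $\Pr(X\notin\mathcal K)\le\varepsilon^2/\kappa$ such that every difference $y$ of two points in its convex hull satisfies
$$|y|\le2\sqrt\ell,\qquad\|y\cdot\rho_i\|_6\le2\sqrt\varepsilon\le1/2\quad\text{for all }i .$$

*Proof.* Let $\delta=\sqrt\varepsilon/9$. Let $\mathcal G$ be the set of $y$ with $|y|^2\le\ell$ and $\Omega_f(y)\le\delta$ for every cell $f$. By Lemma 4 and Markov's inequality,
$$\Pr(X-X'\notin\mathcal G)\le CnPd/(\ell\varepsilon)\le\varepsilon^2/\kappa .$$
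By Fubini's theorem, some translate $\mathcal K=x_*+\mathcal G$ has the required probability.

For a density $f$, let $\bar f=\int_0^1f(\cdot-ty)\,dt$. Both $\|\partial_y\bar f\|_1$ and $\|f-\bar f\|_1$ are at most $\Omega_f(y)$. So, for any smooth density $g$,
$$\|\partial_y(f*g)\|_1\le\Omega_f(y)\,(1+\|\partial_yg\|_1).$$
Fix $y\in\mathcal G$. A single cell has $\|\partial_yf\|_1\le\sqrt\ell\le2^{P-1}$. Iterating the last inequality bounds this norm for a sum of $P+1$ cells by $2\delta+\delta^P2^{P-1}\le3\delta$. Lemma 5, applied to seven such sums, gives $\|y\cdot\rho_i\|_6\le3e\delta\le\sqrt\varepsilon$. The lemma follows because $y\mapsto\|y\cdot\rho_i\|_6$ is a seminorm. ∎

### B.4 Integration by Parts for Discrete Updates

**Lemma 7.** The score $\rho$ of $Z$ satisfies, for every unit vector $u$,
$$\mathbb E(u\cdot\rho)^2\le\frac{1+C\varepsilon}V,\qquad\mathbb E(u\cdot\rho)^6\le\frac C{V^3}.$$

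*Proof.* Let $S$ be the $u$-component of the score of $\sum_iW_i$. Adding an independent summand replaces a score by its conditional expectation, so $u\cdot\rho=\mathbb E[S\mid Z]$. Lemmas 3 and 5, applied to 13 blocks, give
$$\|u\cdot\rho\|_{12}\le\|S\|_{12}\le e. \tag{8}$$
We will construct a random variable $T$ that obeys the two claimed moment bounds and satisfies, for all bounded measurable $\phi$,
$$\big|\mathbb E[(u\cdot\rho)\phi(Z)]-\mathbb E[T\phi(Z)]\big|\le C2^{-P}\|\phi\|_\infty. \tag{9}$$

**Conditioning.** Let $\tau_2G_2$ be the Gaussian part of $Z$ outside the blocks, with $G_2$ standard. Let $J$ be the set of indices outside the blocks for which $X_j\in\mathcal K$, and put $V_J=\tau_2^2+\sum_{j\in J}w_j^2$. Then $\mathbb EV_J\ge(1-7\varepsilon)V$. Hoeffding's inequality and $V\ge\varepsilon^{-3}$ give
$$\Pr\big(V_J<(1-8\varepsilon)V\big)\le e^{-2\varepsilon^2V}\le CV^{-4}.$$
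On this event, set $T=S$. Since $S$ is independent of $J$, this adds $O(V^{-4})$ to the two moments and nothing to the error in (9).

Now condition on any other value of $J$. The $X_j$, $j\in J$, are independent with the law of $X$ given $X\in\mathcal K$. For a unit vector $z$, Cauchy–Schwarz bounds both $\mathbb E[(z\cdot X)^2;X\notin\mathcal K]$ and $|\mathbb E[z\cdot X;X\notin\mathcal K]|$ by $\varepsilon$. The conditional covariance $\Gamma$ therefore satisfies $\Gamma\succeq(1-2\varepsilon)I$. Put $\bar u=\Gamma^{-1}u$ and $\Lambda=\mathbb E[S\phi(Z)]$. Until the truncation step, all expectations are conditional on $J$.

**One update.** Fix $j\in J$, and let $F(x)=\mathbb E\,\phi(Z-w_jX_j+w_jx)$. Integrating by parts once in each of $W_1,\dots,W_i$ gives, for $i\le P+1$,
$$\partial_{y_1}\cdots\partial_{y_i}F(x)=\mathbb E\Big[\phi(Z-w_jX_j+w_jx)\prod_{l\le i}(w_jy_l\cdot\rho_l)\Big]. \tag{10}$$
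Let $X_j'$ and $X_j''$ be independent copies of $X_j$, and put $Y_j=X_j-X_j'$. Since $\mathbb E[(\bar u\cdot Y_j)Y_j]=2u$,
$$w_j\Lambda=\mathbb E\,\partial_uF(X_j'')=\tfrac12\,\mathbb E\big[(\bar u\cdot Y_j)\,\partial_{Y_j}F(X_j'')\big]. \tag{11}$$

We turn the derivative in (11) into differences, using a randomized analogue of the Euler–Maclaurin formula. Start at $z_0=X_j''$. For each $i\ge1$, draw a fresh point $U_i$ uniformly on the segment $[X_j',X_j]$, and then $z_i$ uniformly on $[U_i,z_{i-1}]$. Put $y_i=z_{i-1}-U_i$ and $\partial^{(i)}=\partial_{y_1}\cdots\partial_{y_i}$, with $\partial^{(0)}$ the identity. Lemma 6 applies to $Y_j$ and to every $y_i$.

For any smooth $H$, the average of $\partial_{y_i}H(z_i)$ over $z_i$ is $H(z_{i-1})-H(U_i)$. Likewise, the average of $\partial_{Y_j}H(U_i)$ over $U_i$ is $H(X_j)-H(X_j')$. Applying these two facts $P$ times gives
$$\partial_{Y_j}F(X_j'')=\sum_{i=0}^{P-1}\mathbb E'\big[\partial^{(i)}F(X_j)-\partial^{(i)}F(X_j')\big]+\mathbb E'\big[\partial^{(P)}\partial_{Y_j}F(z_P)\big],$$
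where $\mathbb E'$ averages over the $U_i$ and the $z_i$, $i\ge1$. By (10) and Lemma 6, the last term is at most $w_j2^{-P}\|\phi\|_\infty$ in absolute value.

Swapping $X_j$ and $X_j'$ changes the sign of $Y_j$ and preserves the conditional law of the $y_i$. The two halves of each difference thus contribute equally to (11). Using (10) at $x=X_j$, we obtain
$$w_j\Lambda=\mathbb E\big[(\bar u\cdot Y_j)(1+B_j)\,\phi(Z)\big]+O(w_j2^{-P}\|\phi\|_\infty),\qquad B_j=\sum_{i=1}^{P-1}\prod_{l\le i}(w_jy_l\cdot\rho_l). \tag{12}$$
In the term without $B_j$, averaging over $X_j'$ replaces $Y_j$ by $X_j-\mathbb EX_j$.

**All updates.** Use independent auxiliary variables for different $j$, and define $T=(T_1+T_2)/V_J$, where
$$T_1=\tau_2\,u\cdot G_2+\sum_{j\in J}w_j\,\bar u\cdot(X_j-\mathbb EX_j),\qquad T_2=\sum_{j\in J}w_j(\bar u\cdot Y_j)B_j .$$
Multiply (12) by $w_j$, sum over $j$, and add the Gaussian identity $\tau_2^2\Lambda=\mathbb E[\tau_2(u\cdot G_2)\phi(Z)]$. Dividing by $V_J$ and averaging over $J$ proves (9).

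To bound the moments, let $N_j=w_j^2(\bar u\cdot Y_j)^2$. These variables are independent, with $\sum_j\mathbb EN_j\le CV$, $\sum_j\mathbb EN_j^2\le C\kappa V$ and $N_j\le C\ell$. Since $\kappa\le\ell\le V$,
$$\mathbb E\Big(\sum_jN_j\Big)^3\le C(V^3+\kappa V^2+\kappa\ell V)\le CV^3 .$$
Symmetrization and Khintchine's inequality now give $\mathbb ET_1^6\le CV^3$. We also have
$$\mathbb ET_1^2=\tau_2^2+u^\top\Gamma^{-1}u\sum_{j\in J}w_j^2\le(1+C\varepsilon)V_J .$$

Given everything except the $W_i$, each $B_j$ has mean zero and $L^6$ norm at most $4\sqrt\varepsilon$. In particular, $\mathbb ET_1T_2=0$. The swaps above show that attaching independent random signs to the terms of $T_2$ preserves its law. Khintchine's inequality, followed by Minkowski's inequality over the $W_i$, gives
$$\mathbb ET_2^6\le C\,\mathbb E\Big(\sum_jN_jB_j^2\Big)^3\le C\varepsilon^3V^3 .$$
Thus $\mathbb ET_2^2\le C\varepsilon V$. After averaging over $J$, we have $\mathbb ET^2\le(1+C\varepsilon)/V$ and $\mathbb ET^6\le C/V^3$.

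**Truncation.** Let $\tilde\rho=(u\cdot\rho)\mathbf 1\{|u\cdot\rho|\le V\}$ and $q\in\{2,6\}$. Apply (9) with $\phi(Z)=\tilde\rho^{\,q-1}$, and use $T\tilde\rho^{\,q-1}\le\frac1qT^q+\frac{q-1}q\tilde\rho^{\,q}$. This gives
$$\mathbb E\tilde\rho^{\,q}\le\mathbb ET^q+C2^{-P}V^5 .$$
By (4), $2^{-P}\le V^{-9}$. By (8), the part removed by truncation contributes at most $CV^{-6}$. Hence $\mathbb E(u\cdot\rho)^q\le\mathbb ET^q+CV^{-4}$, which proves the lemma. ∎

### B.5 From Scores to Rényi Divergence

Assume $a\ne0$, and write $\gamma=\gamma_k$ and $u=a/|a|$. Let $f$ be the density of $Z$, let $f_a=f(\cdot-a)$, and let $R=f_a(Z)/f(Z)$. Integrating $\partial_af^{1/q}$ along the shift and applying Minkowski's inequality gives
$$\|R^{1/q}-1\|_q\le|a|\,\|u\cdot\rho\|_q/q. \tag{13}$$
With $q=1$, Lemma 7 yields the total variation bound in (2).

Next let $H^2=\mathbb E(\sqrt R-1)^2$. By Cauchy–Schwarz,
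$$|a|=\int(u\cdot x-|a|/2)(f_a-f)\,dx\le H\sqrt{4V+|a|^2}.$$
Together with (13) for $q=2$, this shows that
$$\frac{\gamma^2}{4+\gamma^2}\le H^2\le(1+C\varepsilon)\frac{\gamma^2}4. \tag{14}$$

Define $\Phi_\alpha$ by $\Phi_\alpha(1)=\Phi_\alpha'(1)=0$ and $\Phi_\alpha''(r)=r^{\alpha-2}$. Then $\Phi_{1/2}(r)=2(\sqrt r-1)^2$, and
$$D_\alpha(k)=\frac{\log\big(1+\alpha(\alpha-1)\,\mathbb E\Phi_\alpha(R)\big)}{\alpha-1}, \tag{15}$$
with $D_1(k)=\mathbb E\Phi_1(R)$. Comparing second derivatives gives
$$|\Phi_\alpha(r)-\Phi_{1/2}(r)|\le|r^{\alpha-1/2}-1|\,\Phi_{1/2}(r)\le C\alpha\,|r^{1/6}-1|^3\max(1,r)^\alpha .$$
Data processing from the Gaussian part of $Z$ gives $\mathbb ER^{2\alpha}\le e^{2\alpha^2\gamma_0^2}$. Lemma 7 and (13) give $\mathbb E|R^{1/6}-1|^6\le C\gamma^6$. By Cauchy–Schwarz,
$$|\mathbb E\Phi_\alpha(R)-2H^2|\le C\alpha\gamma^3e^{\alpha^2\gamma_0^2}. \tag{16}$$

The upper bound on $D_\alpha(k)$ in (2) follows from (14)–(16) and $\log(1+x)\le x$. The lower bound is trivial if $C\alpha\gamma e^{\alpha^2\gamma_0^2}\ge1$. Otherwise $\alpha\gamma\le1$, and it follows from (14)–(16) and $\log(1+x)\ge x-x^2/2$. Rescaling $\varepsilon$ by an absolute constant completes the proof of Theorem 1. ∎
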